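# Optimal Cash Transfers under General Proportional Losses: An Explicit Threshold and the Design of Microinsurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government that undertakes to keep a household out of poverty must decide how far above the poverty line its support should begin. Azcue, Constantinescu, Flores-Contró and Muler (2025) posed this question as a control problem for the capital process of Kovacevic and Pflug (2011). They proved a verification theorem and used it to check threshold strategies example by example. We solve the problem for every distribution of the proportional losses, assuming only that a loss never destroys the entire capital. The optimal strategy is unique and is a threshold strategy. Its threshold exceeds the poverty line exactly when the growth rate exceeds the sum of the discount rate and the mean loss rate. In that case it is determined by the unique zero in $(0,1)$ of an explicit power series. We give an explicit integral formula for the value function and prove a comparison principle for the Hamilton–Jacobi–Bellman (HJB) equation under a sharp growth condition. Finally, we let microinsurance depend on wealth, with expected value premiums paid out of surplus income. Threshold transfers combined with excess-of-loss cover are then optimal.

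***Keywords—*** Cash transfers; microinsurance; proportional losses; singular control; Mellin transform.

## 1 Introduction

Cash transfer (CT) programmes are among the principal tools for meeting the first Sustainable Development Goal, the elimination of poverty. Their budgets are tight, so the eligibility rule matters. Support may be reserved for households that are already poor, or extended to households whose capital is only slightly above the poverty line. The second option costs more today, but it lets households save and may reduce later transfers.

Kovacevic and Pflug (2011) proposed a model in which this trade-off can be measured. Capital above a poverty line $x^*$ grows at rate $r$, and losses arriving at rate $\lambda$ multiply capital by a random factor $Z$ with mean $\mu$. Henshaw et al. (2023) and Flores-Contró (2026) studied the fall into poverty in this model and found closed forms when $Z\sim Beta(\alpha,1)$.

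Azcue et al. (2025) introduced the problem of minimising the expected transfers, discounted at rate $\delta$, that keep capital at or above $x^*$. Their main result, Theorem 3.1, is conditional: a family of strategies is optimal if its cost is a non-increasing viscosity supersolution of the HJB equation that vanishes at infinity. They check this hypothesis for threshold strategies in examples, using hypergeometric functions in the $Beta(\alpha,1)$ case and simulation otherwise. They leave open whether threshold strategies are optimal in general, and they obtain no uniqueness result for the HJB equation.

This article replaces the conditional statement by a solution, valid for any law of $Z$ on $(0,1]$ with $\mu<1$. We prove that a threshold strategy is the only optimal strategy (Theorem 3.1). Its threshold $y^\star$ satisfies
$$y^\star>x^*\iff r>\delta+\lambda(1-\mu).$$
When this holds, $x^*/y^\star$ is the unique root $t\in(0,1)$ of
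$$\sum_{n\ge0}t^n\prod_{j=1}^n\frac{r(\Phi+j-2)}{\psi(\Phi+j)-\delta}=0,$$
where $\psi(s)=rs-\lambda(1-\mathbb E[Z^s])$ and $\Phi>0$ solves $\psi(\Phi)=\delta$ (Theorem 5.1). The same theorem gives the value function. We also show that the value function is the only viscosity solution that is $o(x^{\min\{\Phi,1\}})$, and that this growth condition is sharp (Theorem 4.1).

Azcue et al. (2025) further propose, as future work, letting the insurance contract depend on wealth. For expected value premiums paid out of surplus income, we identify the form of an optimal joint policy and the exact condition for preventive transfers. We find the policy explicitly when the loading is small enough (Theorem 6.1).

Related control problems have been studied for other dynamics. Eisenberg and Schmidli (2011) minimise capital injections through reinsurance when claims are additive, and Eisenberg and Krühner (2018) study early injections caused by negative interest rates. Noba and Yamazaki (2023) and Mordecki et al. (2026) prove the optimality of barriers for Lévy processes. Their results do not apply here, since neither capital nor its logarithm is a Lévy process. Jasso-Fuentes et al. (2026) prove the existence of stationary optimal injections for a lending group exposed to proportional losses.

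Several of our tools are borrowed. Iteration over jump times is standard for piecewise-deterministic processes (Davis, 1993). Difference equations for Mellin transforms are classical for exponential functionals of Lévy processes (Carmona et al., 1997; Maulik and Zwart, 2006). Series with coefficients of the above form were used by Patie (2009) to describe such functionals and to price Asian options. The optimality of deductibles in one period is due to Arrow (1963).

Section 2 sets up the problem. Section 3 proves that a threshold strategy is optimal, and Section 4 treats uniqueness for the HJB equation. The explicit formulas are derived in Section 5. Section 6 concerns microinsurance and Section 7 concludes. The lemmas are proved in the Appendix.

## 2 The Stochastic Control Problem

### 2.1 Capital and Transfers

Fix $r,\lambda,\delta,x^*>0$. Losses occur at the jump times $\tau_i$ of a Poisson process with intensity $\lambda$. The remaining proportions $Z_i$ are i.i.d. copies of a variable $Z$, independent of that process. Throughout, we assume only that
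$$0<Z\le1\quad\text{a.s.},\qquad \mu:=\mathbb E[Z]<1.$$
Atoms are allowed, including an atom at one, which arises under total-loss insurance.

A strategy $\pi=(S_t)_{t\ge0}$ is a non-decreasing right-continuous process with $S_{0^-}=0$, adapted to the completed filtration of the losses. From initial capital $x\ge0$, it produces the capital
$$X_t=x+\int_0^t r(X_s-x^*)\,ds-\sum_{\tau_i\le t}(1-Z_i)X_{\tau_i^-}+S_t .$$
The strategy is admissible, written $\pi\in\Pi_x$, if $X_t\ge x^*$ for all $t\ge0$. We set
$$V^\pi(x)=\mathbb E\Big[\int_{0^-}^\infty e^{-\delta t}dS_t\Big],\qquad V(x)=\inf_{\pi\in\Pi_x}V^\pi(x).$$

For $y\ge x^*$, the *threshold strategy* $\pi^y$ pays $(y-x)^+$ at time zero, $(y-Z_iX_{\tau_i^-})^+$ at each $\tau_i$, and nothing else. The cost of $\pi^{x^*}$ is denoted by $C$. Starting from $x^*$, this strategy pays $(1-Z_i)x^*$ at each loss, so $C(x^*)=\lambda(1-\mu)x^*/\delta$.

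### 2.2 The Hamilton–Jacobi–Bellman Equation

For a function $u$ on $[0,\infty)$, put
$$\mathcal Lu(x)=r(x-x^*)u'(x)-(\lambda+\delta)u(x)+\lambda\mathbb E[u(Zx)].$$
For convex functions, a prime always denotes the right derivative. A function given only on $[x^*,\infty)$ is extended by $u(x)=u(x^*)+x^*-x$ for $x<x^*$. The HJB equation of Azcue et al. (2025) is then
$$\min\{1+u'(x),\ \mathcal Lu(x)\}=0,\qquad x>x^*.\tag{2.1}$$
We keep their convention for viscosity solutions.

**Definition 2.1.** A locally Lipschitz function $u$ on $[x^*,\infty)$ is a *subsolution* of (2.1) if $\min\{1+h'(x),\mathcal Lh(x)\}\le0$ whenever $x>x^*$, $h\in C^1[x^*,\infty)$, $h\le u$ and $h(x)=u(x)$. It is a *supersolution* if this minimum is non-negative whenever, instead, $h\ge u$. It is a *viscosity solution* if it is both.

Define
$$\psi(s)=rs-\lambda\big(1-\mathbb E[Z^s]\big)\quad(\operatorname{Re}s\ge0),\qquad \eta=\psi(1)-\delta=r-\delta-\lambda(1-\mu).$$
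On $[0,\infty)$, the function $\psi$ is continuous and convex, vanishes at zero and tends to infinity. Hence there is a unique $\Phi>0$ with $\psi(\Phi)=\delta$, and $\psi(s)-\delta$ has the sign of $s-\Phi$. In particular, $\eta>0$ if and only if $\Phi<1$. A direct computation gives
$$\mathcal L\ell(x)=rx^*-\delta\ell(0)-\eta x\qquad\text{when }\ell(x)=\ell(0)-x.\tag{2.2}$$

## 3 Analysis of $V$: Convexity and Optimality of a Threshold Strategy

We first construct a solution of (2.1) and then identify it with $V$. Let $\mathcal C$ be the set of convex, non-increasing, 1-Lipschitz functions on $[0,\infty)$ that vanish at infinity. It is complete for the supremum distance. With $\phi_t(x)=x^*+(x-x^*)e^{rt}$, define
$$Au(x)=\lambda\int_0^\infty e^{-(\lambda+\delta)t}\,\mathbb E[u(Z\phi_t(x))]\,dt\quad(x\ge x^*),$$
$$JF(x)=\min_{w\ge x\vee x^*}\{w-x+F(w)\}\quad(x\ge0).$$
The operator $A$ waits for the next loss, and $J$ makes the best immediate transfer.

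**Lemma 3.1.** *(a) Let $F$ be continuous, convex and non-increasing on $[x^*,\infty)$, with $w+F(w)\to\infty$. Let $y$ minimise $w+F(w)$. Then $JF(x)=F(y)+y-x$ for $x\le y$ and $JF(x)=F(x)$ for $x\ge y$. Moreover, $JF$ is convex, non-increasing and 1-Lipschitz.*

*(b) The operator $T=JA$ is an order-preserving contraction of $\mathcal C$, with constant $\lambda/(\lambda+\delta)$.*

Let $v\in\mathcal C$ be the fixed point of $T$, and let $F=Av$.

**Lemma 3.2.** *(a) The function $F$ is continuously differentiable on $(x^*,\infty)$, and*
$$r(x-x^*)F'(x)=(\lambda+\delta)F(x)-\lambda\mathbb E[v(Zx)],\qquad x\ge x^*,\tag{3.1}$$
*where the left side is read as zero at $x^*$.*

*(b) The function $v$ is strictly positive and $F$ is strictly convex.*

Consequently, $w+F(w)$ has a unique minimiser on $[x^*,\infty)$. We call it $y^\star$.

**Proposition 3.1.** *The function $v$ is continuously differentiable on $(x^*,\infty)$, with $1+v'=0$ on $[0,y^\star)$ and $1+v'>0$ on $(y^\star,\infty)$. Furthermore,*
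$$\delta v(0)=rx^*-\eta y^\star,\qquad \mathcal Lv(x)=\eta\,(y^\star-x)^+\quad\text{for all }x>0.\tag{3.2}$$
*If $y^\star>x^*$, then $\eta>0$. In particular, $\mathcal Lv\ge0$ on $[x^*,\infty)$ and $v$ is a classical solution of (2.1).*

*Proof.* By Lemma 3.1, $v$ equals $\ell(x):=v(0)-x$ on $[0,y^\star]$ and equals $F$ on $[y^\star,\infty)$. If $y^\star>x^*$, the minimum is interior and $F'(y^\star)=-1$. Together with the strict convexity of $F$, this proves the first sentence.

By (3.1), $\mathcal Lv=0$ on $[y^\star,\infty)$. Also $\mathcal L\ell(y^\star)=\mathcal Lv(y^\star)$, because either the derivatives agree at $y^\star$, or $y^\star=x^*$ and their coefficient vanishes. Thus $\mathcal L\ell(y^\star)=0$. By (2.2), this is the first identity in (3.2), and it gives
$$\mathcal L\ell(x)=\eta(y^\star-x)\qquad\text{for all }x>0.\tag{3.3}$$
Since $\mathcal Lv=\mathcal L\ell$ on $(0,y^\star)$, the second identity follows.

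If $y^\star>x^*$, then $v(x^*)<F(x^*)$. Equation (3.1) at $x^*$ now yields
$$\eta(y^\star-x^*)=\mathcal Lv(x^*)=(\lambda+\delta)\big(F(x^*)-v(x^*)\big)>0.\qquad\square$$

The next identity is a version of Lemma 3.3 of Azcue et al. (2025) for convex functions. We write $S^c$ for the continuous part of $S$.

**Lemma 3.3.** *For $u\in\mathcal C$ and $\pi\in\Pi_x$,*
$$\begin{aligned}V^\pi(x)-u(x)={}&\mathbb E\int_0^\infty e^{-\delta t}\mathcal Lu(X_t)\,dt+\mathbb E\int_0^\infty e^{-\delta t}\big(1+u'(X_t)\big)\,dS^c_t\\&+\mathbb E\sum_{t\ge0}e^{-\delta t}\int_{X_t-\Delta S_t}^{X_t}\big(1+u'(w)\big)\,dw.\end{aligned}\tag{3.4}$$

**Theorem 3.1.** *For every law of $Z$ on $(0,1]$ with $\mu<1$, we have $V=v$. For every $x\ge0$, the threshold strategy $\pi^{y^\star}$ is optimal, and it is the only optimal strategy up to indistinguishability.*

*Proof.* Take $u=v$ in (3.4). By Proposition 3.1, the three terms on the right are non-negative, so $V^\pi\ge v$. Under $\pi^{y^\star}$ we have $X\ge y^\star$ and $S^c=0$, and every transfer ends at $y^\star$. All three terms then vanish. Hence $V=v$ and $\pi^{y^\star}$ is optimal.

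Conversely, let $\pi$ be optimal, so that the three terms vanish. Then $X_t\ge y^\star$ for all $t$, almost surely. Indeed, if $y^\star=x^*$ this is admissibility, and otherwise it follows from the first term, $\eta>0$ and right-continuity.

The third term forces every jump of $S$ to end at or below $y^\star$, hence exactly at $y^\star$. So $S$ jumps only at time zero and at loss times, and by exactly the shortfall below $y^\star$.

The second term forces $dS^c$ to be carried by $\{t:X_t=y^\star\}$. Between two losses, $X$ is non-decreasing and $dX\ge dS^c$. This set is therefore an interval on which $X$, and hence $S^c$, is constant. Thus $S^c=0$ and $\pi=\pi^{y^\star}$. $\square$

## 4 Uniqueness for the Hamilton–Jacobi–Bellman Equation

Azcue et al. (2025, Proposition 3.3) characterise $V$ as the largest non-increasing supersolution that vanishes at infinity. We show that a full comparison principle holds in a larger class, with no boundary condition at $x^*$.

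**Lemma 4.1.** *A subsolution $u$ satisfies $\min\{1+u',\mathcal Lu\}\le0$ almost everywhere on $(x^*,\infty)$. A supersolution satisfies the reverse inequality almost everywhere.*

**Theorem 4.1.** *Let $\kappa=\min\{\Phi,1\}$. Let $u_1$ be a supersolution and $u_2$ a subsolution of (2.1), both $o(x^\kappa)$ as $x\to\infty$. Then*
$$u_1\le V\le u_2 .$$
*In particular, $V$ is the only viscosity solution that is $o(x^\kappa)$. There is always another viscosity solution that is $O(x^\kappa)$.*

*Proof.* A classical solution is a viscosity solution, because the non-local term of $\mathcal L$ is order-preserving. This applies to $V$.

*A maximum principle.* Let $w$ be locally Lipschitz on $[0,\infty)$, constant on $[0,x^*]$, and tend to $-\infty$. Suppose that, at almost every $x>x^*$,
$$w'(x)\ge0\quad\text{or}\quad\mathcal Lw(x)\ge0.\tag{4.1}$$
We claim that $w\le0$. Otherwise $w$ attains a maximum $\omega>0$ at some $x_0\ge x^*$. Where $w>\lambda\omega/(\lambda+\delta)$, the inequality $\mathcal Lw\ge0$ implies
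$$r(x-x^*)w'(x)\ge(\lambda+\delta)w(x)-\lambda\omega>0 .$$
So $w'\ge0$ almost everywhere on that set. Starting from $x_0$, the function $w$ can therefore never descend to $\lambda\omega/(\lambda+\delta)$. This contradicts $w\to-\infty$.

*Comparison.* Fix $x_1>y^\star$ and put $\rho(x)=(x\vee x_1)^\kappa+\lambda x_1^\kappa/\delta$ for $x\ge0$. For $x<x_1$ we have $\mathcal L\rho=-\delta\rho<0$. For $x>x_1$, the bound $(Zx\vee x_1)^\kappa\le(Zx)^\kappa+x_1^\kappa$ gives
$$\mathcal L\rho(x)\le(\psi(\kappa)-\delta)x^\kappa\le0 .$$
The derivative $\rho'$ is bounded and vanishes below $x_1$, while $1+V'\ge1+V'(x_1)>0$ above $x_1$. Hence $\varepsilon\rho'\le1+V'$ for all small $\varepsilon>0$.

Take $w=V-u_2-\varepsilon\rho$. By Lemma 4.1, almost everywhere either $u_2'\le-1$, which gives $w'\ge0$, or $\mathcal Lu_2\le0$, which gives $\mathcal Lw\ge0$.

Next take $w=u_1-V-\varepsilon\rho$. Almost everywhere on $(x^*,y^\star)$ we have $w'=1+u_1'\ge0$. Almost everywhere on $(y^\star,\infty)$ we have $\mathcal Lw\ge0$, because $\mathcal LV=0$ there.

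Both functions satisfy (4.1) and the other hypotheses of the maximum principle. Letting $\varepsilon\downarrow0$ gives $u_1\le V\le u_2$.

*Sharpness.* If $\Phi\ge1$, then $\eta\le0$, and (2.2) shows that $u(x)=-x$ solves (2.1).

If $\Phi<1$, let $\mathcal C'$ be the set of convex, non-increasing, 1-Lipschitz functions $u$ on $[0,\infty)$ for which $u(x)+x^\Phi$ is bounded. It contains $-(1+x)^\Phi$ and is complete for the supremum distance. We have $\lambda\mathbb E[Z^\Phi]=\lambda+\delta-r\Phi>0$ and, by subadditivity,
$$0\le(xe^{rt})^\Phi-\phi_t(x)^\Phi\le(x^*e^{rt})^\Phi .$$
Hence the image of $x^\Phi$ under $A$ differs from $x^\Phi$ by at most $(x^*)^\Phi$. By Lemma 3.1(a), $T$ is a contraction of $\mathcal C'$.

Let $u$ be its fixed point and let $y$ minimise $w+Au(w)$. The derivations of (3.1) and (3.2) apply unchanged. Thus $u$ is continuously differentiable on $(x^*,\infty)$, $u'\ge-1$ with equality below $y$, and $\mathcal Lu=\eta(y-x)^+\ge0$. So $u$ solves (2.1), and $u\ne V$. $\square$

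## 5 Closed-Form Solutions for a General Loss Distribution

The function $-V'$ is right-continuous and non-increasing, equals one on $[0,y^\star)$, and tends to zero. It is therefore the tail of a random variable $Y\ge y^\star$, and
$$V(x)=\mathbb E[(Y-x)^+],\qquad \mathbb E[Y]=V(0)<\infty .$$
The transform $M(s)=\mathbb E[Y^{1-s}]$ is analytic for $\operatorname{Re}s>0$. Since (3.2) holds on the whole half-line, it can be turned into an equation for $M$.

**Proposition 5.1.** *For $\operatorname{Re}s>0$,*
$$(\psi(s)-\delta)M(s)-rx^*(s-1)M(s+1)=\eta\,(y^\star)^{1-s}.\tag{5.1}$$

*Proof.* Let $f(x)=V(x)-V(0)+x=\mathbb E[(x-Y)^+]$. By (3.2) and (3.3), $\mathcal Lf(x)=\eta(x-y^\star)^+$ for $x>0$. For $\operatorname{Re}s>1$, Fubini's theorem gives
$$\hat f(s):=\int_0^\infty x^{-s-1}f(x)\,dx=\frac{M(s)}{s(s-1)}.\tag{5.2}$$
The function $f$ is Lipschitz and vanishes near zero. The same transform therefore sends $xf'(x)$, $f'(x)$ and $\mathbb E[f(Zx)]$ to $s\hat f(s)$, $(s+1)\hat f(s+1)$ and $\mathbb E[Z^s]\hat f(s)$, respectively. Hence
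$$(\psi(s)-\delta)\hat f(s)-rx^*(s+1)\hat f(s+1)=\frac{\eta\,(y^\star)^{1-s}}{s(s-1)} .$$
Multiplying by $s(s-1)$ proves (5.1) for $\operatorname{Re}s>1$. Analytic continuation completes the proof. $\square$

The first term of (5.1) vanishes at $s=\Phi$, and this will determine $y^\star$. Fix $\sigma>\max\{1+\Phi,(2\lambda+\delta)/r\}$. Since $|\psi(s)-\delta-rs|\le2\lambda+\delta$, we have $\psi(s)\ne\delta$ for $\operatorname{Re}s\ge\sigma$. For such $s$, and for $s=\Phi$, define
$$a_0(s)=1,\qquad a_n(s)=\prod_{j=1}^n\frac{r(s+j-2)}{\psi(s+j)-\delta},\qquad K(s,t)=\sum_{n\ge0}a_n(s)t^n .$$
The factors tend to one as $j\to\infty$, so the series converges for $|t|<1$.

**Lemma 5.1.** *Let $\eta>0$. Then $a_n(\Phi)<0$ for $n\ge1$, and $\sum_{n\ge0}a_n(\Phi)\in[-\infty,0)$. Consequently, $K(\Phi,\cdot)$ is strictly decreasing and has exactly one zero $t^\star$ in $(0,1)$.*

When $\eta\le0$ we use different coefficients. Put $c_0=-\eta/(r(\Phi-1))$ if $\Phi>1$, put $c_0=\psi'(1)/r$ if $\Phi=1$, and let
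$$c_j=\frac{(\psi(\Phi+j)-\delta)\,c_{j-1}-\eta}{r(\Phi+j-1)},\qquad j\ge1 .$$

**Theorem 5.1.** *Let $Z$ have any law on $(0,1]$ with $\mu<1$, and let $\operatorname{Re}s\ge\sigma$.*

*(a) If $r>\delta+\lambda(1-\mu)$, then*
$$y^\star=\frac{x^*}{t^\star}\in\Big(x^*,\ \frac{rx^*}{r-\lambda(1-\mu)}\Big),\qquad M(s)=\frac{\eta\,(y^\star)^{1-s}K(s,t^\star)}{\psi(s)-\delta}.$$

*(b) If $r\le\delta+\lambda(1-\mu)$, then $y^\star=x^*$, $V=C$, and*
$$M(s)=(x^*)^{1-s}\sum_{n\ge0}\binom{s-1-\Phi}{n}\sum_{j=0}^n(-1)^{n-j}\binom nj c_j .$$

*(c) In both cases, for $x>0$,*
$$V(x)=\frac{rx^*-\eta y^\star}{\delta}-x+\frac1{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}\frac{x^sM(s)}{s(s-1)}\,ds .$$
*The integral converges absolutely and vanishes for $x\le y^\star$.*

*Proof.* (a) Put $t=x^*/y^\star\in(0,1]$. For $s=\Phi$ or $\operatorname{Re}s\ge\sigma$, iterating (5.1) $N\ge1$ times gives
$$(\psi(s)-\delta)M(s)=\eta\,(y^\star)^{1-s}\sum_{n<N}a_n(s)t^n+R_N(s),\tag{5.3}$$
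where
$$R_N(s)=a_N(s)(x^*)^N\big(\psi(s+N)-\delta\big)M(s+N).$$
At $s=\Phi$, the left side of (5.3) is zero, and $R_N(\Phi)<0$ by Lemma 5.1. Every partial sum $\sum_{n<N}a_n(\Phi)t^n$ is therefore positive. By Lemma 5.1 again, this excludes $t=1$.

Since $Y\ge y^\star$ and $t<1$,
$$|R_N(s)|\le|a_N(s)|\,|\psi(s+N)-\delta|\,(y^\star)^{1-\operatorname{Re}s}\,t^N\longrightarrow0 .$$
Letting $N\to\infty$ in (5.3) at $s=\Phi$ gives $K(\Phi,t)=0$, so $t=t^\star$. For $\operatorname{Re}s\ge\sigma$, the same limit gives the formula for $M$. The upper bound on $y^\star$ follows from $0<\delta V(y^\star)=rx^*-(\eta+\delta)y^\star$.

(b) Proposition 3.1 gives $y^\star=x^*$, so $V=C$ by Theorem 3.1. Let $B=x^*/Y\in(0,1]$. Then (5.1) reads
$$(\psi(s)-\delta)\,\mathbb E[B^{s-1}]-r(s-1)\,\mathbb E[B^s]=\eta .$$
Evaluating at $s=\Phi$, or differentiating there if $\Phi=1$, gives $\mathbb E[B^\Phi]=c_0$. Taking $s=\Phi+j$ then gives $\mathbb E[B^{\Phi+j}]=c_j$. Now expand $B^{s-1}=B^\Phi(1+(B-1))^{s-1-\Phi}$ by the binomial series and take expectations. This is legitimate because $\sum_n|\binom zn|<\infty$ for $\operatorname{Re}z>0$.

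(c) The function $M$ is bounded on the line $\operatorname{Re}s=\sigma$, so $\hat f$ is integrable there by (5.2). By Mellin inversion, the last term in (c) equals $f(x)$, which vanishes for $x\le y^\star$. The value of $V(0)$ is given by (3.2). $\square$

The following examples use the parameters of Azcue et al. (2025): $r=1.08$, $\lambda=1$ and $x^*=20$. The decimal values are illustrations and are not used in any proof.

**Example 5.1.** If $Z\sim Beta(\alpha,1)$, then $\psi(s)-\delta=r(s-\Phi)(s+\zeta)/(s+\alpha)$ with $\zeta=\alpha\delta/(r\Phi)$. When $\eta>0$, the threshold solves
$${}_2F_1\big(\Phi-1,\ \Phi+\alpha+1;\ \Phi+\zeta+1;\ x^*/y^\star\big)=0 .$$
For $\alpha=1.25$ and $\delta=0.1$, this gives $y^\star\approx26.66$, in agreement with the value they report.

**Example 5.2.** If $Z\sim Kumaraswamy(3,4)$, then $\mathbb E[Z^s]=\prod_{j=1}^4 3j/(3j+s)$ and $\mu=243/455$. For $\delta=0.1$, the series gives $y^\star\approx28.8$, against their simulated value $29.28$. For $\delta=0.5$, their simulation returns $y^\star=20$. However, $\eta\approx0.114$ is positive, so the true threshold lies strictly above the poverty line. The series gives $y^\star\approx20.5$.

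## 6 Microinsurance

Let $b>0$ be the income generation rate. Surplus income is $b(x-x^*)$, and each unit of it adds $r/b$ to capital. Premiums follow the expected value principle with loading $\gamma>0$.

For $x>0$ and $m\ge0$, let $k(x,m)$ be the least $k\ge0$ with $\mathbb E[(k-Zx)^+]=m$. This function is Borel, and $k(x,m)\le x$ when $m\le(1-\mu)x$. We use Arrow's (1963) inequality in the following form.

**Lemma 6.1.** *Let $u$ be convex and Lipschitz, and let $I\ge0$ be Borel with $\mathbb E[I(Z)]=m$. Then*
$$\mathbb E[u(Zx+I(Z))]\ge\mathbb E[u(Zx\vee k(x,m))].$$

### 6.1 Fixed Contracts

A retention function $R$, with $0\le R(z)\le z$, leaves the household the proportion $W=1-R(1-Z)$. Its premium per unit of capital is $p=(1+\gamma)\lambda(\mathbb E[W]-\mu)$, assumed smaller than $b$. The insured problem of Azcue et al. (2025, Section 7) is the problem of Section 2 with $(r,x^*,Z)$ replaced by
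$$\big(r(1-p/b),\ \ x^*/(1-p/b),\ \ W\big).$$
Theorems 3.1, 4.1 and 5.1 therefore solve it for every contract with $\mathbb E[W]<1$. They also allow contracts to be ranked.

**Proposition 6.1.** *(a) Let $\tilde Z$ take values in $(0,1]$ and dominate $Z$ in the convex order, all other parameters being equal. Then $\tilde V\ge V$ and $\tilde y^\star\le y^\star$.*

*(b) Among contracts with a given premium $p<b$ and less than full cover, the excess-of-loss contract has the lowest optimal cost at every initial capital.*

*Proof.* (a) We have $Tu\le\tilde Tu$ for $u\in\mathcal C$. Both operators preserve order, so $V=\lim T^n0\le\lim\tilde T^n0=\tilde V$. The two models share the same $\eta$. If $\eta\le0$, both thresholds equal $x^*$. Otherwise, the identity $\delta V(0)=rx^*-\eta y^\star$ gives $\tilde y^\star\le y^\star$.

(b) These contracts share the growth rate, the poverty line and $\mathbb E[W]$. By Lemma 6.1 with $x=1$, the excess-of-loss proportion $Z\vee k$ is the smallest in the convex order. Now apply (a). $\square$

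**Remark 6.1.** Part (a) shows that more dispersed losses make the programme at least as expensive, yet never call for a larger buffer. Part (b) is consistent with the higher excess-of-loss costs simulated by Azcue et al. (2025), since the contracts compared there have different premiums.

### 6.2 Wealth-Dependent Contracts

A *policy* now consists of transfers $S$ and a predictable indemnity $I_t(z)$, Borel in $z$, with $0\le I_t(z)\le(1-z)X_{t^-}$. Let $m_t=\int I_t(z)\,\mathbb P(Z\in dz)$. As with fixed contracts, the premium rate $(1+\gamma)\lambda m_t$ may not exceed surplus income. Set
$$\theta=\frac{(1+\gamma)r}{b},\qquad\beta(x,m)=r(x-x^*)-\theta\lambda m,\qquad\bar m(x)=\min\Big\{(1-\mu)x,\ \frac{r(x-x^*)}{\theta\lambda}\Big\}.$$
The constraints give $0\le m_t\le\bar m(X_{t^-})$, so the drift $\beta$ is non-negative. Between losses, $dX_t=\beta(X_t,m_t)\,dt+dS_t$. At a loss,
$$X_{\tau_i}=Z_iX_{\tau_i^-}+I_{\tau_i}(Z_i)+\Delta S_{\tau_i}.$$
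Let $U(x)$ be the infimum of the expected discounted transfers over policies with $X\ge x^*$. Every fixed contract is a special case.

For $u\in\mathcal C$, put $g(x,m)=\lambda\mathbb E[u(Zx\vee k(x,m))]$ and
$$\bar Au(x)=\inf\int_0^\infty e^{-(\lambda+\delta)t}g(x_t,m_t)\,dt,\qquad x\ge x^*.$$
The infimum runs over deterministic measurable controls with $x_0=x$, $\dot x_t=\beta(x_t,m_t)$ and $0\le m_t\le\bar m(x_t)$.

**Lemma 6.2.** *Let $u\in\mathcal C$ and $F=\bar Au$.*

*(a) The function $F$ is continuous, convex and non-increasing, and vanishes at infinity.*

*(b) For $x\ge x^*$, reading $\beta F'$ as zero at $x^*$,*
$$\min_{0\le m\le\bar m(x)}\{\beta(x,m)F'(x)+g(x,m)\}=(\lambda+\delta)F(x).\tag{6.1}$$

*(c) The largest minimiser $m(x)$ in (6.1) is Borel. The equation $\dot x=\beta(x,m(x))$ has a global solution from every $x_0\ge x^*$, measurable in $(x_0,t)$.*

**Theorem 6.1.** *Let $Z$ have any law on $(0,1]$ with $\mu<1$, and put $\nu=\delta+\lambda(1-\mu)$. There are a level $\bar y\ge x^*$ and a Borel function $\bar k$, with $0\le\bar k(x)\le x$, such that the following hold.*

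*(a) For every initial capital, some optimal policy makes threshold transfers at level $\bar y$ and uses the excess-of-loss indemnity $I_t(z)=(\bar k(X_{t^-})-zX_{t^-})^+$.*

*(b) The conditions $\bar y>x^*$, $U(x^*)<C(x^*)$ and $\max\{r,\,b/(1+\gamma)\}>\nu$ are equivalent.*

*(c) If $(1+\gamma)r\le b$, this policy buys the largest affordable cover, $m_t=\bar m(X_{t^-})$. If also $(1+\gamma)\nu\le b$, then*
$$U(x)=(x_F-x)^+,\qquad x_F=\frac{bx^*}{b-(1+\gamma)\lambda(1-\mu)},$$
*and a single transfer up to $x_F$, followed by full insurance, is optimal.*

*Proof.* (a) By Lemmas 3.1(a) and 6.2(a), $J\bar A$ maps $\mathcal C$ into itself. It is a contraction with constant $\lambda/(\lambda+\delta)$. Let $u$ be its fixed point, let $F=\bar Au$, and let $\bar y$ be the smallest minimiser of $w+F(w)$. Define
$$H(x,m)=\beta(x,m)u'(x)+g(x,m)-(\lambda+\delta)u(x),\qquad0\le m\le\bar m(x).$$
For $x\ge\bar y$ we have $u=F$, so (6.1) gives $H\ge0$, with equality at $m(x)$. For $x^*\le x<\bar y$ we have $u\le F$, $u'=-1\ge F'$ and $\beta\ge0$. Hence (6.1) again gives $H\ge0$.

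Under any policy, capital is non-decreasing between losses. The proof of Lemma 3.3 therefore gives (3.4) with $\mathcal Lu(X_t)$ replaced by
$$\beta(X_{t^-},m_t)u'(X_{t^-})-(\lambda+\delta)u(X_{t^-})+\lambda\int u\big(zX_{t^-}+I_t(z)\big)\,\mathbb P(Z\in dz).\tag{6.2}$$
By Lemma 6.1, this is at least $H(X_{t^-},m_t)\ge0$. Thus $U\ge u$.

Set $\bar k(x)=k(x,m(x))$. Make threshold transfers at level $\bar y$, and between losses follow the solution from Lemma 6.2(c) with the indemnity stated in (a). All three terms in (3.4) then vanish. So this policy is optimal and $U=u$.

(b) The function $U$ has slope $-1$ on $[0,\bar y)$. For $x^*\le x\le\bar y$ and $0\le m\le\bar m(x)$, it follows that
$$Q(x,m):=-\beta(x,m)+g(x,m)-(\lambda+\delta)U(x)=rx^*-\delta U(0)-\eta x-(1-\theta)\lambda m.\tag{6.3}$$
Together with (6.1) at $x^*$, this gives
$$Q(x^*,0)=(\lambda+\delta)\big(F(x^*)-U(x^*)\big)=\delta\big(C(x^*)-U(x^*)\big).$$
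Since $\bar y$ is the smallest minimiser, $\bar y>x^*$ holds exactly when this number is positive. This proves the first equivalence.

Suppose that $\bar y>x^*$. As $F'(\bar y)\ge-1$, equation (6.1) gives $Q(\bar y,m(\bar y))\le0$. On the other hand, (6.3) and the bound $\lambda m\le r(x-x^*)/\theta$ give
$$Q(\bar y,m(\bar y))\ge Q(x^*,0)-\big(\max\{r,r/\theta\}-\nu\big)(\bar y-x^*).$$
Hence $\max\{r,r/\theta\}>\nu$, where $r/\theta=b/(1+\gamma)$.

Conversely, if $r>\nu$, Theorems 3.1 and 5.1 give $U(x^*)\le V(x^*)<C(x^*)$. If $r/\theta>\nu$, full insurance is affordable from $x_F$ onwards, and therefore
$$U(x^*)\le x_F-x^*=\frac{\lambda(1-\mu)x^*}{r/\theta-\lambda(1-\mu)}<C(x^*).$$

(c) Here $\theta\le1$. Let $x\ge\bar y$ and $0\le m<m'\le\bar m(x)$. The slopes of $U$ on $[0,x]$ are at most $U'(x)$, so $g(x,m')-g(x,m)\le\lambda U'(x)(m'-m)$. Consequently,
$$H(x,m')-H(x,m)\le\lambda(1-\theta)U'(x)(m'-m)\le0,$$
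and the largest minimiser is $\bar m(x)$.

Suppose also that $r/\theta\ge\nu$, and evaluate (6.2) for the function $(x_F-x)^+\in\mathcal C$. At capital $x\ge x_F$, it is clearly non-negative. At capital $x<x_F$, the computation in (6.3) shows that it is at least
$$\lambda(1-\mu)x-\delta(x_F-x)-\frac r\theta(x-x^*)=\Big(\frac r\theta-\nu\Big)(x_F-x)\ge0 .$$
So $U(x)\ge(x_F-x)^+$ by (3.4), and the stated policy attains this bound. $\square$

**Example 6.1.** In Example 5.1, take $b=3$ and $\gamma=0.5$. Both conditions of part (c) hold and $x_F\approx25.71$. The optimal cost at the poverty line falls from $V(20)\approx53.2$ without insurance to $U(20)\approx5.71$.

## 7 Conclusion

Provided that losses never destroy all capital, the optimal CT programme in this model is a threshold programme. Whether it should be preventive depends on the loss distribution only through its mean. The size of the buffer depends on the moments $\mathbb E[Z^{\Phi+n}]$ and is found by solving one monotone equation. Neither simulation nor a case-by-case check of the HJB inequalities is needed.

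The threshold structure persists when insurance is chosen jointly with the transfers, and excess-of-loss cover is then optimal. If $(1+\gamma)r\le b$, Theorem 6.1 determines an optimal policy completely. For larger loadings it gives the form of the policy and the criterion for prevention, but we have not obtained a closed form for the preventive threshold.

## Appendices

### A Mathematical Proofs

#### A.1 Proof of Lemma 3.1

(a) The convex function $w+F(w)$ is non-decreasing on $[y,\infty)$. This gives the formula for $JF$ and the bounds $-1\le F'\le0$ on $[y,\infty)$. The remaining properties follow.

(b) Each $\phi_t$ is affine and increasing, so $Au$ is convex and non-increasing. By dominated convergence it is continuous and, because $Z>0$, it vanishes at infinity. Thus $Tu\in\mathcal C$ by (a). Both $A$ and $J$ preserve order. In the supremum distance, their Lipschitz constants are at most $\lambda/(\lambda+\delta)$ and one, respectively. $\square$

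#### A.2 Proof of Lemma 3.2

(a) At $x^*$, use $\phi_t(x^*)=x^*$. For $x>x^*$, substitute $w=\phi_t(x)$ and put $q=(\lambda+\delta)/r$ to obtain
$$F(x)=\frac\lambda r(x-x^*)^q\int_x^\infty(w-x^*)^{-q-1}\,\mathbb E[v(Zw)]\,dw .$$
The integrand is continuous, and differentiation gives (3.1).

(b) Suppose that $v$ has a zero, and let $x_0$ be the smallest one. Since $v=JF$ and $F\ge0$, we must have $x_0\ge x^*$ and $F(x_0)=0$. Continuity in $t$ of the integrand defining $F$ gives $\mathbb E[v(Zx_0)]=0$. Hence $Z=1$ almost surely, which contradicts $\mu<1$.

Now suppose that $F$ is affine on some $[x_1,x_2]$ with $x^*<x_1<x_2$. The function
$$(t,z)\mapsto v(z\phi_t(x_1))+v(z\phi_t(x_2))-2v\big(z\phi_t(\tfrac{x_1+x_2}2)\big)$$
is continuous and non-negative, and it has zero integral against $e^{-(\lambda+\delta)t}dt\,\mathbb P(Z\in dz)$. Fix $z>0$ in the support of $Z$. Then $v$ is affine on $[z\phi_t(x_1),z\phi_t(x_2)]$ for every $t\ge0$. The interiors of these intervals cover $(zx_1,\infty)$. So $v$ is affine on that half-line, and hence zero there. This contradicts $v>0$. $\square$

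#### A.3 Proof of Lemma 3.3

Between losses, $X$ is non-decreasing, with continuous part $dX^c_t=r(X_t-x^*)\,dt+dS^c_t$. On such a time interval, the map $t\mapsto X_t$ carries $dX^c$ to Lebesgue measure on the levels that are crossed without a jump. Therefore
$$du(X_t)=u'(X_t)\,dX^c_t+\Delta u(X_t),$$
even if $u$ has corners. Split each jump into the loss and the subsequent transfer. For $t_0<\infty$, this gives
$$\begin{aligned}e^{-\delta t_0}u(X_{t_0})-u(x)+\int_{0^-}^{t_0}e^{-\delta t}dS_t={}&\int_0^{t_0}e^{-\delta t}\mathcal Lu(X_t)\,dt+\int_0^{t_0}e^{-\delta t}(1+u'(X_t))\,dS^c_t\\&+\sum_{t\le t_0}e^{-\delta t}\int_{X_t-\Delta S_t}^{X_t}(1+u'(w))\,dw+\mathcal M_{t_0}.\end{aligned}$$
Here $\mathcal M$ is the compensated sum of the terms $e^{-\delta\tau_i}\big(u(Z_iX_{\tau_i^-})-u(X_{\tau_i^-})\big)$. It is a zero-mean martingale because $u$ is bounded.

Convexity and $u\ge0$ give $x|u'(x)|\le u(0)$, so $\mathcal Lu$ is bounded on $[x^*,\infty)$. The terms involving $S$ are non-negative. Take expectations and let $t_0\to\infty$, using dominated and monotone convergence. $\square$

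#### A.4 Proof of Lemma 4.1

Let $u$ be a subsolution that is differentiable at $x>x^*$. Almost every point has this property. A continuous function that is differentiable at a point can be touched there locally, from either side, by a $C^1$ function (Evans, 2010, Section 10.1.2). So there is $h\in C^1$ with $h\le u$ near $x$, $h(x)=u(x)$ and $h'(x)=u'(x)$.

Choose $f_n\in C^1[x^*,\infty)$ with $u-1/n\le f_n\le u$. Choose a smooth cut-off $0\le\chi_n\le1$ that equals one near $x$ and is supported where $u-1/n\le h\le u$. Then $h_n=\chi_nh+(1-\chi_n)f_n$ is a test function at $x$. It satisfies $h_n'(x)=u'(x)$ and $|\mathcal Lh_n(x)-\mathcal Lu(x)|\le\lambda/n$. Let $n\to\infty$. The argument for supersolutions is symmetric. $\square$

#### A.5 Proof of Lemma 5.1

Since $\mathbb E[Z^s]$ is strictly decreasing in $s$, we have $0<\psi(\Phi+j)-\psi(\Phi)<rj$ for $j\ge1$. As $0<\Phi<1$, only the first factor of $a_n(\Phi)$ is negative. Hence
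$$a_n(\Phi)<\frac{(\Phi-1)\Phi\cdots(\Phi+n-2)}{n!}<0,\qquad n\ge1 .$$
The middle terms are the Taylor coefficients of $(1-t)^{1-\Phi}$. By monotone convergence, their sum over $n\ge1$ is $-1$. Therefore $K(\Phi,1^-)=\sum_{n\ge0}a_n(\Phi)<0$, while $K(\Phi,0)=1$. $\square$

#### A.6 Proof of Lemma 6.1

Write $k=k(x,m)$. By convexity,
$$u(Zx+I(Z))-u(Zx\vee k)\ge u'(Zx\vee k)\big(I(Z)-(k-Zx)^+\big)\ge u'(k)\big(I(Z)-(k-Zx)^+\big).$$
The second step is an equality if $Zx\le k$, and it uses $I\ge0$ otherwise. The right side has mean zero. $\square$

#### A.7 Proof of Lemma 6.2

By Lemma 6.1, $g(x,m)$ is the minimum of $\lambda\mathbb E[u(Zx+I(Z))]$ over $I\ge0$ with mean $m$. So $g$ is jointly convex and non-increasing in $x$. It is also Lipschitz. Indeed, by scaling $I$ down or adding a constant, its mean can be changed from $m$ to $m'$ at $L^1$ distance $|m-m'|$. Every feasible path from $x$ is non-decreasing and satisfies $x\le x_t\le\phi_t(x)$.

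(a) The dynamics are affine and $\bar m$ is concave. Convex combinations of feasible controls are therefore feasible, and $F$ is convex. Since $\bar m$ is increasing, a control that is feasible from $x$ is feasible from any larger point, so $F$ is non-increasing. The control $m=0$ gives $0\le F\le Au$, so $F$ vanishes at infinity.

Only continuity at $x^*$ remains. As $x\downarrow x^*$, we have $(x_t,m_t)\to(x^*,0)$ for each $t$, uniformly over controls. Dominated convergence gives $F(x)\to g(x^*,0)/(\lambda+\delta)=F(x^*)$.

(b) The last equality is (6.1) at $x^*$. For $x>x^*$, splitting controls at time $h$ gives
$$F(x)=\inf\Big\{\int_0^he^{-(\lambda+\delta)t}g(x_t,m_t)\,dt+e^{-(\lambda+\delta)h}F(x_h)\Big\}.$$
Uniformly over controls and $t\le h$, we have $0\le x_t-x=O(h)$ and $m_t\le\bar m(x)+O(h)$. With $\tilde m_t=m_t\wedge\bar m(x)$, the expression in braces therefore equals
$$F(x)+\int_0^h\big[\beta(x,\tilde m_t)F'(x)+g(x,\tilde m_t)-(\lambda+\delta)F(x)\big]dt+o(h),$$
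uniformly over controls. Every constant control in $[0,\bar m(x)]$ is feasible. Subtracting $F(x)$, dividing by $h$ and letting $h\downarrow0$ gives (6.1).

(c) Let $x_n\downarrow x>x^*$. Since $F'$ is right-continuous, (6.1) shows that every limit point of $m(x_n)$ is a minimiser at $x$. Thus $\limsup_{w\downarrow x}m(w)\le m(x)$. This also holds at $x^*$, because $\bar m(x^*)=0$. Each set $\{m<a\}$ is then a union of intervals of the form $[x,x+\varepsilon)$. Such a union is open up to a countable set, so $m$ is Borel.

Put $D(x)=\beta(x,m(x))\ge0$, so that $\liminf_{w\downarrow x}D(w)\ge D(x)$. Given $x_0$, let $x_1=\inf\{x\ge x_0:D(x)=0\}$. If $x_1$ is finite, then $D(x_1)=0$. Moreover, $D$ is bounded away from zero on a right neighbourhood of each point of $[x_0,x_1)$.

It follows that $\vartheta(x)=\int_{x_0}^x dw/D(w)$ is continuous from $[x_0,x_1]$ into $[0,\infty]$, and strictly increasing while finite. Let $x_t$ be its inverse, held at $x_1$ after time $\vartheta(x_1)$. The bound $D(x)\le r(x-x^*)$ rules out explosion. A change of variables gives $x_t=x_0+\int_0^tD(x_s)\,ds$, and the construction is measurable in $(x_0,t)$. $\square$
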